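# Capacity of Buffer-Limited MANETs with Coding: A Polylogarithmic Characterization for Markov Mobility at Logarithmic Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cell-partitioned mobile ad hoc networks (MANETs) with $n$ nodes, each with a total memory of $B$ packets. Any multi-hop scheme and any network code may be used, and at most a fraction $1/n$ of the packets may be lost. For every Markov mobility model $P$ on the cells with uniform stationary distribution, reversible or not, we show that the per node capacity is $1/\tau(P^B)$ up to polylogarithmic factors, where $\tau$ is an explicit isoperimetric quantity. For reversible models, the capacity is thus the conductance of $P^{2B}$, up to the same factors. For arbitrary stationary mobility with uniform locations, we show that the two-time marginals determine the buffer size and end-to-end delay needed for inverse-polylogarithmic throughput, with polylogarithmic slack in all three quantities. The upper bounds hold for every packet length, even if future movements are known. The matching schemes assume a sufficiently large polylogarithmic number of nodes per cell (order $\log n$ suffices in the Markov case), at least logarithmic buffers, polynomially bounded time scales, common knowledge of past and present positions, and exponentially long packets.

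## I. Introduction

Grossglauser and Tse [2] showed that mobility lets an ad hoc network carry constant throughput per node. With unlimited buffers, the manner of movement hardly matters: the capacity of a cell-partitioned network depends only on the steady-state distribution of node locations [3], [4]. Delay does depend on the mobility model, and it has been studied model by model [3], [5], [6], including with erasure codes [7], [8].

Less is known when buffers are limited. Herdtner and Chong [9] obtained an $O(\sqrt{B/n})$ throughput bound in their model. Zhang *et al.* [10] compared random linear coding with replication under i.i.d. and random walk mobility. Liu *et al.* [1] proposed one framework for all mobility models with uniform steady state. For two-hop relaying it gives a throughput of order $B/(n+B)$ at constant density, together with a formula for the end-to-end (E2E) delay. They ask for an extension to multi-hop schemes with limits on both the source and relay buffers. The two-hop case with both limits was treated in [11].

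These works concern particular schemes or particular mobility models. The underlying question is what the *best* scheme achieves with buffer $B$, and which property of the mobility decides this. We know of no earlier answer for general mobility. Our contributions are as follows, where $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

- For every Markov mobility model $P$ on the cells with uniform stationary distribution, the capacity is $\tilde\Theta(1/\tau(P^B))$ (Theorem 1). For $B$ below the mixing time $t_{\rm mix}$, it lies between $\tilde\Omega(B/t_{\rm mix})$ and $\tilde O(\sqrt{B/t_{\rm mix}})$, and both extremes occur.
- For every stationary mobility model with uniform locations, which includes the class considered in [1], one decorrelation time governs both the buffer and the delay needed for throughput $\tilde\Omega(1)$ (Theorem 2 and Corollary 2).
- Case studies give three models with the same steady state whose capacities are $\tilde\Theta(1)$, $\tilde\Theta(\sqrt{B/n})$ and $\tilde\Theta(B/n)$ for $B\le n$.

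The achievability parts need sufficiently large polylogarithmic density, at least logarithmic buffers, and polynomially bounded $B$ and time scales. They also use free causal control information and packets whose length is exponential in the number of cells. They are information-theoretic results rather than practical protocols.

The proofs build on several known ideas. Adding a hidden direction to speed up a Markov chain is due to Diaconis, Holmes and Neal [12], and Chen, Lovász and Pak [13] related such liftings to conductance. We need a lifting with small bias, and construct it with the potential argument of Khandekar, Rao and Vazirani [14]. Producing a bias by choosing between two samples appears in [15], and binary spraying appears in [16]. Our code combines the retrospective alignment of Maddah-Ali and Tse [17] with the subset structure of coded caching [18]. These two were combined for a different problem in [19].

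Section II gives the model. Section III constructs the schemes, and Section IV proves the upper bounds and the main results. Section V presents case studies, and Section VI concludes.

## II. Preliminaries

### A. Basic Assumptions

**(A.i)** Time is slotted. There are $n$ nodes and $m\ge2$ cells, with density $\rho=n/m\ge16$. In each slot, each cell supports one transmission of $\ell$ bits from one of its nodes to another.

**(A.ii)** Each node generates a packet of $\ell$ bits with probability $\lambda$ in each slot, independently of everything else.

**(A.iii)** Sources are matched to destinations by a fixed derangement.

**(A.iv)** The trajectories of the nodes are independent copies of a stationary cell-valued process $(X_t)$, and $X_t$ has the uniform distribution $\pi$.

The mobility is *Markov* if $(X_t)$ is a Markov chain on the cells. Its transition matrix $P$ is then doubly stochastic. Throughout, $c,C,C_0,C_1$ are positive absolute constants, with $C_0$ sufficiently large.

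### B. Buffer Constraint

Between slots, a node stores at most $B\ell$ bits. This covers its own packets, relayed data and data kept for decoding. A packet that has been output by its destination need not be stored.

### C. Coded Relay Schemes

A *realization* consists of the trajectories, the packet generation times and shared random coins. In a *scheme*, the realization determines who transmits to whom, which functions the nodes apply, and whether and when each packet is output.

A node's transmission, output and new memory are arbitrary functions of its old memory, its newly generated packet and what it receives. Outputs must be correct for all packet contents. A packet that is never output is *lost*.

A scheme is *causal* if its decisions in slot $t$ use only the coins and the positions and generation times up to slot $t$. This control information is known to all nodes and is not charged to the buffer or the channel.

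### D. Definitions

**Throughput Capacity:** A scheme *supports* rate $\lambda$ if the expected number of lost packets among those generated before slot $t$, divided by $n\lambda t$, has limit superior at most $1/n$. The capacity $\mu(B)$ is the supremum of the rates supported by causal schemes, over all $\ell$.

**End-to-end Delay:** A scheme has *delay bound* $D$ if every packet that is not lost is output within $D$ slots of its generation.

**Separation Time:** Let $Q$ be doubly stochastic and let $(Y_j)$ be its chain started from $\pi$. Then $\tau(Q)$ is the least $k\ge1$ such that all sets of cells $A_0,\dots,A_k$ satisfy
$$
\sum_{j=1}^k p_j\ge\frac14\min\{\pi(A_0),1-\pi(A_0)\},\qquad p_j=\Pr\big[1_{A_{j-1}}(Y_{j-1})\ne1_{A_j}(Y_j)\big].\tag{1}
$$
If there is no such $k$, then $\tau(Q)=\infty$. Thus $\tau$ measures how long a moving boundary can keep two populations apart.

**Prediction Error:** For a binary variable $I$ and a random cell $X$, put $p=\Pr[I=1\mid X]$ and
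$$
\operatorname{err}(I\mid X)=\min_S\Pr[I\ne1_S(X)]=\mathbb E\min\{p,1-p\}.
$$
If $I$ and $I'$ are conditionally independent given $X$, then
$$
\operatorname{err}(I\mid X)\le\Pr[I\ne I'],\tag{2}
$$
because $p(1-p')+p'(1-p)\ge\min\{p,1-p\}$. For any mobility model and any integer $T\ge 1$, define
$$
\phi_T=\min_{0<\pi(A)\le1/2}\ \frac1{T\pi(A)}\sum_{s=T}^{2T-1}\operatorname{err}\big(1_A(X_0)\mid X_s\big).\tag{3}
$$
This number lies in $[0,1]$ and depends only on the two-time marginals.

## III. Relay Process Analysis

We first use the mobility to carry data to nearly uniform *random* receivers. We then use coding to turn such deliveries into deliveries to the intended destinations.

### A. Steering a Markov Walk

The first lemma shows that a small bias makes any doubly stochastic chain mix in about $\tau$ steps, without crowding any cell.

**Lemma 1.** *Let $\tau=\tau(Q)<\infty$ and $0<\epsilon\le1/8$. There is a time-inhomogeneous Markov chain with $O(\tau\epsilon^{-2}\ln^2m)$ stages, whose state is a cell and a color in $\{\pm1\}$, with the following properties. Each stage either redraws the color from a law depending on the cell, as the first stage does, or moves the cell by a kernel $\Gamma$ depending on the stage and color. Moreover:*

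1. *$|\Gamma(x,y)-Q(x,y)|\le16\epsilon\,Q(x,y)$ for all $x,y$.*
2. *From a uniform initial cell, after every stage the cell is uniform and each state has probability at least $1/(4m)$.*
3. *From any initial cell, each final cell has probability at least $1/(2m)$.*

*Proof:* See Appendix A. ∎

### B. Uniform Trips

Fix integers $T\ge B\ge L\ge C_0\ln n$. Choose $K=4m$ nodes as *terminals*, and call the others *carriers*.

A *trip of length $R$* transmits only in $R$ slots, called *steps*. Consecutive steps are at least $T$ and fewer than $2T$ slots apart, and their times depend only on the coins. Every terminal offers a *parcel* of at most $\ell$ bits. Each parcel reaches at most one terminal, each terminal receives at most one parcel, and each carrier holds at most one parcel at a time. We write $v\to u$ if the parcel of $v$ reaches $u$.

A sequence of trips is *$\theta$-uniform* if, in every trip and for all terminals $v,u$,
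$$
\Pr[v\to u\mid\text{outcomes of earlier trips}]\ge\theta/K.\tag{4}
$$
The network *provides $(\theta,R)$-trips* if, for any choice of terminals, it can causally run $N=\lceil C_1L^2/\theta\rceil$ trips of length $R$ whose outcomes agree with a $\theta$-uniform sequence except with probability $e^{-L/2}$. The constant $C_1$ is fixed in the proof of Lemma 6.

**Lemma 2.** *Suppose the mobility is Markov. Let $\tau=\tau(P^B)<\infty$, $T=B$ and $L=\lceil C_0\ln(nB\tau)\rceil$. If $\rho\ge5L$, the network provides $(\theta,R)$-trips with $\theta=L^{-3}$ and $R=O(\tau L^4)$.*

**Lemma 3.** *For any mobility model, let $L=\lceil C_0\ln(nT)\rceil$. If $\rho\ge CL^7\phi_T^{-4}$, the network provides $(\theta,R)$-trips with $\theta=\Omega(\phi_T^2/L^3)$ and $R=O(L/\phi_T^2)$.*

*Proof:* See Appendix B for both lemmas. ∎

### C. From Trips to Delivery

In a *scattering*, each terminal $h$ starts with $2K$ numbered tokens of a common size. At the end, each terminal $u$ holds token number $r_h(u)$ of each $h$, and every map $r_h$ is injective. These maps cannot be chosen, but they are known afterwards.

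**Lemma 4.** *A scattering can be completed in $O(L/\theta)$ $\theta$-uniform trips, except with probability $2K^2e^{-L}$. Parcels and terminals hold $O(K)$ tokens.*

**Lemma 5.** *There is an integer $b=2^{O(K)}$ with the following property. Suppose some terminals each have a $b$-bit message, addressed to distinct terminals. Then at most $\log_2K+2$ scatterings, with tokens of $2b/K$ bits, deliver all messages, whatever maps $r_h$ occur. Each terminal stores $O(b\log K)$ bits.*

*Proof:* See Appendix C for both lemmas. ∎

**Lemma 6.** *If the network provides $(\theta,R)$-trips, a causal scheme supports every rate up to*
$$
\lambda_0=\frac{c\,\theta B}{\rho L^3RT},
$$
*with delay bound $B/\lambda_0$ and packet length $\ell=L\,2^{O(m)}$.*

*Proof:* Divide the flows into $\lceil\rho\rceil$ classes of at most $m$ flows. For each class, choose $K$ terminals that include its sources and destinations.

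A *frame* runs Lemma 5 for one class, using Lemma 4 for each scattering. For a suitable $C_1$, it needs at most $N$ trips and fails with probability at most $2e^{-L/2}$. We allot it $2TRN$ slots. Put $\ell=\kappa b$, where the integer $\kappa=\Theta(L)$ is large enough that a parcel, and the working memory of any node, each fit in $\ell$ bits. Then $\kappa$ frames per class carry one packet of every flow. This takes an *epoch* of
$$
E=2TRN\kappa\lceil\rho\rceil=O(\rho L^3RT/\theta)\quad\text{slots}.
$$

Run $B'=\lfloor B/4\rfloor$ copies of this procedure, with common step times shifted by $0,1,\dots,B'-1$. Steps are at least $T\ge B$ slots apart, so the copies use disjoint slots. By stationarity, the failure bound holds for each copy.

A source admits the first $B'$ packets generated in an epoch and sends them in the next epoch, one per copy. For each copy, a node stores one waiting packet, one packet being sent, one being reassembled, and its working memory. The total is at most $B\ell$ bits.

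Let $\lambda\le B'/(2E)$. By the Chernoff bound, a given packet is refused with probability at most $e^{-B'/6}$. An admitted packet is lost with probability at most $2\kappa e^{-L/2}$. The sum is at most $1/n$, since $B\ge L\ge C_0\ln n$. The delay is at most $2E$. ∎

## IV. Capacity and Delay Analysis

### A. A Moving Cut Bound

The next lemma applies to all schemes, causal or not, and to every $\ell$.

**Lemma 7.** *Fix a window of $H$ slots. For each slot $t$ in it, let $I_t\in\{0,1\}$ be a function of a node's trajectory. Suppose that the first label equals $1$ with probability $\alpha\in[1/m,1/2]$, that the expected number of label changes is at most $\alpha/4$, and that $\sum_t\operatorname{err}(I_t\mid X_t)\le\alpha\Delta$. Then every supported rate satisfies*
$$
\lambda H\le7(\Delta+B).
$$
*If labels never change and the scheme has delay bound $D\le H/2$, then $\lambda H\le7\Delta$, even with unlimited buffers.*

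*Proof:* Call a flow *separated* if its source has label $1$ and its destination has label $0$ throughout the window. Trajectories are independent, so this has probability at least $(3\alpha/4)(1-5\alpha/4)\ge9\alpha/32$.

Fix the realization. Let $\mathcal W$ be the set of packets of separated flows that are generated in the window and are not lost. Fix the contents of all other packets, and record:

1. every transmission in the window from a node with label $1$ to a node with label $0$;
2. the memory of a node whenever its label changes from $1$ to $0$;
3. the memories of the nodes with label $1$ at the end of the window.

All memories at the start of the window are fixed. By induction on time, the record determines the memories and outputs of nodes with label $0$ during the window. It also determines all memories at the end of the window, and hence all later outputs. It therefore determines the contents of $\mathcal W$, so its length is at least $|\mathcal W|\ell$.

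Let $S_t$ attain $\operatorname{err}(I_t\mid X_t)$. A transmission of the first kind occurs in a cell containing a node with $I_t\ne1_{S_t}(X_t)$. The expected number of these transmissions is thus at most $n\alpha\Delta$. Hence
$$
\mathbb E|\mathcal W|\le n\alpha\Delta+Bn\frac\alpha4+Bn\frac{5\alpha}4 .
$$

By stationarity, the same holds for every shift of the window. Averaged over consecutive windows, the expected loss per window is asymptotically at most $\lambda H\le n\lambda H\alpha/16$. Thus
$$
\Big(\frac9{32}-\frac1{16}\Big)\lambda H\le\Delta+\frac32B,
$$
which gives the first bound.

For the second bound, restrict $\mathcal W$ to packets generated in the first $\lceil H/2\rceil$ slots. They are output within the window, so only the transmissions need to be recorded. A flow is now separated with probability at least $\alpha/2$. This gives $(\frac14-\frac1{16})\lambda H\le\Delta$. ∎

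### B. Capacity under Markov Mobility

**Theorem 1 (Main result).** *Suppose the mobility is Markov with transition matrix $P$, and let $\tau=\tau(P^B)$.*

*(a) No scheme, causal or not, supports a rate above $18/\tau$.*

*(b) Let $\tau<\infty$ and $L=\lceil C_0\ln(nB\tau)\rceil$. If $\rho\ge5L$ and $B\ge L$, a causal scheme with $\ell=L\,2^{O(m)}$ supports the rate $\lambda=c/(\rho L^{10}\tau)$ with delay bound $B/\lambda$.*

*In particular, under the conditions of (b), if $\rho$ is polylogarithmic and $B,\tau$ are polynomially bounded in $n$, then*
$$
\mu(B)=\tilde\Theta\big(1/\tau(P^B)\big).
$$

*Proof:* Part (b) follows from Lemmas 2 and 6.

Part (a) is trivial if $\tau=1$. Otherwise, let $1\le k<\tau$ and take sets $A_0,\dots,A_k$ that violate (1) for $Q=P^B$. After complementing all of them if necessary, $\alpha=\pi(A_0)$ lies in $[1/m,1/2]$ and $\sum_jp_j<\alpha/4$.

Use the window $0\le t<kB$, with labels
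$$
I_t=1_{A_j}(X_{jB})\qquad\text{for }jB\le t<(j+1)B.
$$
The expected number of label changes is less than $\alpha/4$. By the Markov property, $I_t$ and $1_{A_{j+1}}(X_{(j+1)B})$ are independent given $X_t$. So (2) gives $\operatorname{err}(I_t\mid X_t)\le p_{j+1}$.

Lemma 7 now applies with $\Delta=B/4$ and gives $\lambda\le9/k$. Take $k=\tau-1\ge\tau/2$, or let $k\to\infty$ if $\tau=\infty$. ∎

Let $t_{\rm mix}$ be the first time at which every row of $P^t$ is within total variation distance $1/4$ of $\pi$. The *conductance* of a doubly stochastic matrix $W$ is
$$
\Phi(W)=\min_{0<|A|\le m/2}\frac1{|A|}\sum_{x\in A,\,y\notin A}W(x,y).
$$

**Corollary 1.** *Assume all conditions of the last statement of Theorem 1.*

*(a) If $P$ is reversible, then $\mu(B)=\tilde\Theta(\Phi(P^{2B}))$.*

*(b) For any $P$,*
$$
\tilde\Omega\big(\min\{1,B/t_{\rm mix}\}\big)\le\mu(B)\le\tilde O\big(\sqrt{B/t_{\rm mix}}\big).
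$$
*Hence $\mu(B)=\tilde\Omega(1)$ if and only if $B=\tilde\Omega(t_{\rm mix})$.*

*Proof:* See Appendix D. ∎

*Remark 1.* The sets in (1) must be allowed to move. Suppose all nodes rotate around a cycle by one cell per slot. Every fixed cut is crossed, but nodes in different cells never meet. Correspondingly, $\tau=\infty$.

### C. Buffer Size and Delay under Arbitrary Mobility

**Theorem 2.** *Consider any mobility model satisfying (A.iv), and any $T\ge1$.*

*(a) Every rate supported by a scheme, causal or not, satisfies $\lambda\le7(\phi_T+B/T)$. If the scheme has delay bound $D\le T/2$, then $\lambda\le7\phi_T$, even with unlimited buffers.*

*(b) Let $L=\lceil C_0\ln(nT)\rceil$. If $L\le B\le T$ and $\rho\ge CL^7\phi_T^{-4}$, a causal scheme with $\ell=L\,2^{O(m)}$ supports the rate*
$$
\lambda=\frac{c\,\phi_T^4}{\rho L^7}\cdot\frac BT
$$
*with delay bound $B/\lambda$.*

*Proof:* For (a), let $A$ attain the minimum in (3). Apply Lemma 7 to the window $T\le t<2T$, with the constant label $1_A(X_0)$ and $\Delta=T\phi_T$. Part (b) follows from Lemmas 3 and 6. ∎

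Define the *decorrelation time* $t(\delta)$ as the least integer $T\ge\ln^2n$ with $\phi_T\ge\delta$.

**Corollary 2.** *A scheme that supports rate $\lambda$ with buffer $B$ and delay bound $D$, either of which may be infinite, satisfies*
$$
t(\lambda/14)\le\min\{14B/\lambda,\ 2D\}+\ln^2n+1.
$$
*Conversely, let $n$ be large, let $T=t(\delta)$ be polynomially bounded, and let $\rho\ge CL^7\delta^{-4}$ with $L$ as in Theorem 2. Then buffer $B=T$ supports rate $\tilde\Omega(\delta^4/\rho)$ with delay bound $\tilde O(\rho T/\delta^4)$.*

*Proof:* By Theorem 2(a), $\phi_T\ge\lambda/14$ for every $T\ge\min\{14B/\lambda,2D\}$. The converse is Theorem 2(b) with $B=T$. ∎

## V. Case Studies

In this section the density is a sufficiently large polylogarithm, and $B$ lies between a large multiple of $\ln n$ and $n$.

### A. Community and I.I.D. Mobility

Divide the cells into two or more communities of equal size. In each slot, a node moves with probability $p\ge n^{-O(1)}$ to a uniform cell of the whole network. Otherwise it moves to a uniform cell of its current community.

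The matrix $P^{2B}$ has the same form, with $p$ replaced by $p'=1-(1-p)^{2B}$. Its conductance is at least $p'/2$, and a single community shows that it is at most $p'$. Hence
$$
\mu(B)=\tilde\Theta(\min\{1,pB\}).
$$
This is $\tilde\Theta(1)$ for i.i.d. mobility, where $p=1$. It is $\tilde\Theta(B/n)$ for $p=1/m$.

*Remark 2.* Theorem 1(b) is false without coding. Under i.i.d. mobility, nodes hold at most $n(B+1)$ packets' worth of data in a slot, counting new packets. In a causal scheme, the holder of any uncoded piece meets its destination with probability $1/m$. Forwarding and replication therefore give only $O(B/m)$.

### B. Random Walk Mobility

Let the cells form a $\sqrt m\times\sqrt m$ torus. In each slot a node moves to one of its eight neighboring cells or stays, with equal probabilities. Let $\xi$ be the displacement over $2B$ slots. Taking half of the torus gives $\Phi(P^{2B})=O(\sqrt{B/m})$.

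For the lower bound, fix $A$ with $\pi(A)\le1/2$ and put $d(z)=\pi(A\triangle(A+z))$. This function is subadditive, and $\mathbb E\,d(\xi)=2\Pr[X_0\in A,X_{2B}\notin A]$.

By the local central limit theorem, $\xi$ gives probability $\Omega(1/B)$ to each point of the square of radius $\lceil\sqrt B\rceil$. For $z$ in this square, at least a quarter of its points $y$ also have $z-y$ in the square. Averaging $d(z)\le d(y)+d(z-y)$ over them gives $d(z)=O(\mathbb E\,d(\xi))$.

Every shift of the torus is a sum of $O(1+\sqrt{m/B})$ points of the square. The average of $d$ over all shifts is $2\pi(A)(1-\pi(A))\ge\pi(A)$. Thus $\Phi(P^{2B})=\Theta(\min\{1,\sqrt{B/m}\})$, and
$$
\mu(B)=\tilde\Theta\big(\sqrt{B/n}\big).
$$
This model and the community model with $p=1/m$ both have mixing time $\Theta(m)$. They attain the two extremes of Corollary 1(b), so the mixing time alone does not determine the capacity.

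### C. Straight-Line Mobility

Let nodes start uniformly on a continuous torus of side $\sqrt m$ with unit cells. Each keeps a velocity drawn uniformly from $[-v,v]^2$, where $n^{-1/2}\le v\le1$. The cell process is not Markov.

Taking half of the torus gives $\phi_T=O(vT/\sqrt m)$. For $s\ge\sqrt m/v$, every $s$-slot transition probability is at least $1/(4m)$. Hence $\phi_T\ge1/4$ for $T\ge\sqrt m/v$. By Corollary 2, the buffer and the delay bound needed for throughput $\tilde\Omega(1)$ are both $\tilde\Theta(\sqrt n/v)$, the time to cross the network.

## VI. Conclusion

At sufficiently large polylogarithmic density, and under the other conditions of Theorem 1, the capacity of a buffer-limited MANET with Markov mobility is the inverse separation time of the $B$-step transition matrix, up to polylogarithmic factors. For arbitrary stationary mobility, the two-time marginals govern the buffer and delay needed for nearly constant throughput.

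The bounds of Theorem 2 do not match at polynomially small rates, and we have not optimized the logarithmic exponents. Constant density, short packets and operation without free control information are not covered. Theorem 1(a) also relies on the limit on source memory, since a source with unlimited memory can wait until its destination comes close.

## Appendix A: Proof of Lemma 1

*One round.* Let $\sigma_0$ be a function on the cells with values in $[-1,1]$ and sum zero. Form an undirected network on the pairs $(x,j)$, $0\le j\le\tau$, with capacity $4Q(x,y)$ between $(x,j-1)$ and $(y,j)$. Give $(x,0)$ the supply $\sigma_0(x)$, and give all other vertices supply zero.

A vertex set with layers $A_0,\dots,A_\tau$ has supply at most $\min\{|A_0|,m-|A_0|\}$. Its boundary has capacity $4m\sum_jp_j$, which is at least this large by (1). The max-flow min-cut theorem therefore gives signed flows $f_j$ and functions $\sigma_j$ with
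$$
|f_j(x,y)|\le4Q(x,y),\quad\sum_yf_j(x,y)=\sigma_{j-1}(x),\quad\sum_xf_j(x,y)=\sigma_j(y),\quad\sigma_\tau=0 .
$$
In particular, $|\sigma_j|\le4$.

A *round* first draws the color $\chi$ with probability $(1+\epsilon\chi\sigma_0(x))/2$, where $x$ is the current cell. It then makes $\tau$ moves, with kernels
$$
\Gamma_j^\chi(x,y)=\frac{Q(x,y)+\epsilon\chi f_j(x,y)}{1+\epsilon\chi\sigma_{j-1}(x)}.
$$
These kernels are stochastic and satisfy property 1. From a uniform cell, the state $(y,\chi)$ has probability $(1+\epsilon\chi\sigma_j(y))/(2m)$ after $j$ moves. This gives property 2. Since $\sigma_\tau=0$, the color is uniform and independent of the final cell.

*Choosing the rounds.* Let $U$ be the doubly stochastic cell transition matrix of the rounds chosen so far. Put $q(x)=(U(h,x)-1/m)_h\in\mathbb R^m$ and $\Psi=\mathbb E\|q(Y)\|^2$, where $Y$ is uniform. Initially $\Psi\le1$, and always $\mathbb E\,q(Y)=0$. Suppose $\Psi>0$.

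For a standard Gaussian vector $r$, the variance of $\langle r,q(Y)\rangle$ over $Y$ has expectation $\Psi$. The maximum of
$$
\langle r,q(x)-q(y)\rangle^2/\|q(x)-q(y)\|^2
$$
over pairs with $q(x)\ne q(y)$ has expectation at most $C\ln m$. Choosing a suitable $r$, rescaling and subtracting a median, we obtain a function $g$ with median zero such that
$$
|g(x)-g(y)|\le\|q(x)-q(y)\|,\qquad\mathbb E\,g(Y)^2\ge\frac\Psi{C\ln m}.
$$

For the next round take $\sigma_0=\operatorname{sign}g$. On the zeros of $g$, choose values in $[-1,1]$ that make the sum zero. This is possible because zero is a median.

Run this round from $Y$, with color $\chi$ and final cell $Z$. Let $Y'$ be drawn from the law of $Y$ given $Z$, conditionally independently of $(Y,\chi)$. The new vector at $z$ is $\mathbb E[q(Y)\mid Z=z]$. Hence $\Psi$ decreases by
$$
\tfrac12\mathbb E\|q(Y)-q(Y')\|^2\ge\tfrac12\mathbb E(g(Y)-g(Y'))^2 .
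$$

Put $G=g|g|$. Then $\mathbb E[\chi G(Y)]=\epsilon\,\mathbb Eg^2$. Also $\mathbb E[\chi G(Y')]=0$, because $\mathbb E[\chi\mid Z]=0$. We use the inequality
$$
\big|a|a|-a'|a'|\big|\le|a-a'|\,(|a|+|a'|)\tag{5}
$$
and Cauchy–Schwarz to get
$$
\epsilon\,\mathbb Eg^2\le\mathbb E|G(Y)-G(Y')|\le2\sqrt{\mathbb Eg^2}\,\sqrt{\mathbb E(g(Y)-g(Y'))^2}.
$$

So each round reduces $\Psi$ by at least $\epsilon^2\Psi/(8C\ln m)$. After $O(\epsilon^{-2}\ln^2m)$ rounds, $\Psi\le1/(4m^3)$. Every entry of $U$ is then within $1/(2m)$ of $1/m$, which proves property 3. ∎

## Appendix B: Proofs of Lemma 2 and Lemma 3

In both constructions, the $N$ trips occupy a number of slots polynomial in $n$, $T$ and, for Lemma 2, $\tau$. For large $C_0$, a union bound over cells and slots, or over cells and stages, costs a factor of at most $e^{L/100}$.

A given cell contains more than $L$ terminals in a given slot with probability at most $e^{-L}$. We condition on the complete trajectories of the terminals and assume that this never happens. The conditioning does not affect the carriers.

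If a required carrier is unavailable, the real trip is abandoned. The analysis instead continues with a fictitious independent carrier started in that cell. We check below that a shortage has unconditional probability at most $e^{-L}$ per cell and step. The exceptional events then have total probability at most $e^{-L/2}$, and it remains to prove (4) for the idealized trips.

### Proof of Lemma 2

The number of carriers in a cell is binomial with mean at least $4L$. It therefore exceeds $L$ except with probability $e^{-L}$. This suffices for the trip below, which is abandoned whenever a cell *overflows*, meaning that it contains more than $L$ parcels.

*The trip.* Put $Q=P^B$, $\eta=1/L$ and $\epsilon=\eta/32$, and let steps be $B$ slots apart. At the first step, in each cell containing terminals, a uniformly chosen terminal gives its parcel to a carrier. The parcels make one move by $Q$. They then follow the chain of Lemma 1, whose moves are implemented as follows.

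In each cell, select at most one parcel, each with probability exactly $\eta$. Copy the selected parcel to a free carrier in that cell. If the parcel is at $x$ and its prescribed kernel is $\Gamma$, define on the support of $Q(x,\cdot)$
$$
\gamma(y)=\frac1\eta\Big(\frac{\Gamma(x,y)}{Q(x,y)}-1\Big).
$$
Then $|\gamma|\le1/2$ and $\sum_yQ(x,y)\gamma(y)=0$.

At the next step, the two copies are in independent cells $y,y'$ with law $Q(x,\cdot)$. Keep the first with probability $(1+\gamma(y)-\gamma(y'))/2$, and otherwise keep the second. The surviving copy has law $Q(x,\cdot)(1+\gamma)$. A parcel that is not selected moves by $Q$. The overall law of the move is therefore $Q(x,\cdot)(1+\eta\gamma)=\Gamma(x,\cdot)$. Given the selections, different parcels move independently, because they use different carriers.

At the last step, in each cell containing both parcels and terminals, a uniformly chosen parcel is given to a uniformly chosen terminal.

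*Overflow is unlikely.* Condition on the choice of senders, and count the initial move as a stage. Fix a stage $i^*$ and a cell $z$. Let $g_i(\xi)$ be the probability that a single walk in state $\xi$ after stage $i$ is in cell $z$ after stage $i^*$. Let $v_i(\xi)$ be the variance of $g_i$ over the transition from $\xi$ in stage $i$. Let $w_i$ be $m$ times the law of the state after stage $i$, from a uniform start.

By property 2 of Lemma 1, $w_i\ge1/4$, and the states of each cell have total weight $1$. Therefore
$$
\sum_{i\le i^*}\sum_\xi v_i(\xi)\le4\sum_{i\le i^*}\Big(\sum_\xi w_i(\xi)g_i(\xi)^2-\sum_\xi w_{i-1}(\xi)g_{i-1}(\xi)^2\Big)\le4.\tag{6}
$$

Let $M_i$ be the sum of $g_i$ over all parcels, stopped at the first overflow. This is a martingale. Each cell starts with at most one parcel, so $M_0\le\sum_xg_0(x)=1$.

In a stage with selections, reveal the selections cell by cell, and then the moves parcel by parcel. For a parcel $p$ in state $\xi_p$, let $\delta_p$ be the difference between the means of $g_i$ with and without selection. Then $|\delta_p|\le1$ and $v_i(\xi_p)\ge\eta(1-\eta)\delta_p^2$.

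- The selection in one cell changes the martingale by at most $2$. Its conditional variance is at most $\eta\sum_p\delta_p^2\le2\sum_pv_i(\xi_p)$, summed over the parcels in that cell.
- The move of parcel $p$ changes the martingale by at most $1$. Both possible laws of the move are at most $2\Gamma$ pointwise, so its conditional variance is at most $2v_i(\xi_p)$.

In the other stages, reveal the parcels one at a time. Parcel $p$ then contributes variance $v_i(\xi_p)$.

Before an overflow, each state holds at most $L$ parcels. By (6), the total conditional variance is at most $16L$. Freedman's inequality [20] states that a martingale with increments at most $a$ and total conditional variance at most $V$ rises by $x$ with probability at most $\exp(-x^2/(2V+2ax/3))$. Hence $\Pr[M_{i^*}>L]\le e^{-L/40}$.

If the first overflow occurs at stage $i^*$ in cell $z$, then $M_{i^*}>L$. By the union bound, a trip overflows with probability at most $1/(4m)$.

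*Uniformity.* Terminal $v$ is chosen as a sender with probability at least $1/L$. By property 3 of Lemma 1, its parcel reaches the final cell of $u$ without an overflow with probability at least $1/(2m)-1/(4m)=1/K$. That parcel and $u$ are then chosen with probability at least $1/L^2$. By the Markov property, these bounds hold given all earlier trips. This proves (4) with $\theta=L^{-3}$. The length of a trip is $O(\tau\epsilon^{-2}\ln^2m)=O(\tau L^4)$. ∎

### Proof of Lemma 3

Write $\phi=\phi_T$ and $Q_s(x,y)=\Pr[X_s=y\mid X_0=x]$. Each $Q_s$ is doubly stochastic. Let $s$ be uniform on $\{T,\dots,2T-1\}$, and put $W=\mathbb E_s\,Q_sQ_s^{\mathsf T}$.

For $\pi(A)\le1/2$ and $p=\Pr[X_0\in A\mid s,X_s]$, we have
$$
\frac1m\sum_{x\in A,\,y\notin A}W(x,y)=\mathbb E\,p(1-p)\ge\frac{\phi\,\pi(A)}2 .
$$
Thus $\Phi(W)\ge\phi/2$. By Cheeger's inequality [21], the second largest eigenvalue of a symmetric stochastic matrix is at most $1-\Phi^2/2$. So every row vector $g$ with sum zero satisfies
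$$
\mathbb E_s\|gQ_s\|^2\le(1-\phi^2/8)\|g\|^2 .
$$

Take $J=\lceil8\phi^{-2}\ln(8m^2)\rceil$ independent lags $s_1,\dots,s_J$. By Markov's inequality, for each $x$, with probability at least $1/2$ every entry in row $x$ of $Q_{s_1}\cdots Q_{s_J}$ is at least $1/(2m)$.

Put $\theta=1/(4JL^2)$. Reserve a separate group of $Lm$ carriers for each of the $J$ legs of each of the $N$ trips. This is possible because $4+NJL=O(L^7\phi^{-4})$. A given group misses a given cell at a given step with probability at most $e^{-L}$.

A trip has $J+1$ steps, separated by fresh lags $s_1,\dots,s_J$.

1. At the first step, each cell containing terminals independently launches a parcel with probability $1/(2J)$. The sender is a uniformly chosen terminal of the cell.
2. At every later step, parcels that share a cell are discarded.
3. At the start of each leg, each remaining parcel is passed to a member of that leg's group in its cell.
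4. At the last step, each remaining parcel is given to a uniformly chosen terminal in its cell, if there is one.

Each group is independent of everything used earlier, and its members are chosen by their current positions only. Given the lags, the parcels therefore move as independent chains with kernels $Q_{s_1},\dots,Q_{s_J}$. For the analysis, let discarded parcels continue to move in this way.

Condition on the lags, on the launch of the parcel of $v$, and on its path. By double stochasticity, at each of the last $J$ steps the expected number of other parcels in its cell is at most $1/(2J)$. It therefore survives with probability at least $1/2$.

Multiplying the probabilities of launch, good lags, arrival in the cell of $u$, survival and the choice of $u$ gives
$$
\Pr[v\to u\mid\text{earlier trips}]\ge\frac1{2JL}\cdot\frac12\cdot\frac1{2m}\cdot\frac12\cdot\frac1L=\frac\theta K .\qquad∎
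$$

## Appendix C: Proofs of Lemma 4 and Lemma 5

### Proof of Lemma 4

Each terminal packs its $2K$ tokens into $K/4$ *bundles* of eight. A terminal's parcel is always a copy of all bundles that it holds. All conditions below are evaluated at the start of the trip.

*Spreading.* Call a terminal *light* if it holds at most $K/2$ bundles. Suppose $v\to u$ and $u$ is light. For each origin $h$ such that $u$ holds no bundle of $h$, if $v$ holds $q$ bundles of $h$, then $\lfloor q/2\rfloor$ of them pass from $v$ to $u$. By induction, no terminal ever holds more than $K$ bundles.

There are $K^2/4$ bundles, so at least $K/2$ terminals are light. At most $K/4$ terminals hold bundles of a given origin.

Fix a bundle, and let $q$ count the bundles of its origin at its current holder. This number never increases. By (4), each trip makes it at most $\lceil q/2\rceil$ with conditional probability at least $\theta/4$. By the Chernoff bound, it equals $1$ after $O(L/\theta)$ trips, except with probability $e^{-L}$. Take a union bound over the bundles.

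*Collecting.* The bundles now stay where they are. Suppose $v\to u$. For each $h$ such that $u$ has not yet been assigned a token of $h$ and $v$ holds an unassigned one, assign such a token to $u$, which stores it.

At most $K$ of the $2K$ tokens of $h$ are ever assigned. So at least $K/8$ terminals always hold an unassigned token of $h$. The events $v\to u$ are disjoint for fixed $u$. Hence an unserved pair $(h,u)$ is served with conditional probability at least $\theta/8$ in each trip. After $\lceil8L/\theta\rceil$ trips, all pairs are served except with probability $K^2e^{-L}$. No token is assigned twice, so each $r_h$ is injective. ∎

### Proof of Lemma 5

Let $\mathbb F$ be the field with $2^K$ elements, and let $\beta_1,\dots,\beta_{2K}\in\mathbb F$ be distinct. Put $w=\prod_j\binom{K-j}j$, where $j$ runs over the powers of two up to $K/2$. The bound $\binom Kj\le(eK/j)^j$ gives $w=2^{O(K)}$. A message consists of $Kw$ symbols of $\mathbb F$, so $b=K^2w$ and a token holds $2w$ symbols.

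*Initial scattering.* A source treats its message as a polynomial of degree less than $K$ with coefficients in $\mathbb F^w$. Its token $r$ is the value at $\beta_r$. After the scattering, the $K$ terminals hold evaluations of each message at $K$ distinct points, and these determine the message.

Fix a terminal $h$. Let $Z_{\{u\}}\in\mathbb F^w$ be its evaluation of the message addressed to $u$, or zero if there is none. It suffices for each $u$ to learn $Z_{\{u\}}$. All terminals $h$ run the following procedure simultaneously, sharing the scatterings.

*Invariant.* At order $j=1,2,4,\dots$, terminal $h$ holds a vector $Z_S\in\mathbb F^{l_j}$ for each set $S$ of $j$ terminals, where
$$
\binom Kj\,l_j=\frac{Kw}j.\tag{7}
$$
Each $u$ can recover $Z_{\{u\}}$ from its stored tokens once it learns $Z_S$ for all $S\ni u$ of size $j$. This holds for $j=1$.

*Doubling the order.* Suppose $2j\le K$. Identify $Z_S$ with an alternating $j$-linear map from $(\mathbb F^{K-j})^j$ to $\mathbb F^{l'}$, where $l'=l_j/\binom{K-j}j$. Put
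$$
\mathbf a_r=(1,\beta_r,\dots,\beta_r^{K-j-1}).
$$
Token $r$ consists of the maps $Z_S(\mathbf a_r,\cdot,\dots,\cdot)$ for all $S$. Each is an alternating $(j-1)$-linear map on the quotient of $\mathbb F^{K-j}$ by $\mathbf a_r$. It therefore takes $\binom{K-j-1}{j-1}l'=l_j\,j/(K-j)$ symbols. By (7), a token takes $Kw/(K-j)\le2w$ symbols.

Scatter these tokens. For disjoint $j$-sets $S$ and $U$, let $Z_{S,U}$ be the value of $Z_S$ on the vectors $\mathbf a_{r_h(u)}$, $u\in U$, taken in increasing order of $u$. Two facts hold.

- Every $u\in U$ can compute $Z_{S,U}$ from its token.
- The vectors $\mathbf a_{r_h(u)}$, $u\notin S$, form a Vandermonde basis. So the values $Z_{S,U}$, over all $U$, determine $Z_S$.

For each set $V$ of $2j$ terminals, consider the $d=\binom{2j}j$ vectors $Z_{S,V\setminus S}$ with $S\subset V$ and $|S|=j$. Terminal $h$ forms $Z_V$ by applying to them a $(d/2)\times d$ Vandermonde matrix with distinct evaluation points. Such a matrix exists because $d\le2^K$, and any $d/2$ of its columns are independent.

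A terminal $u\in V$ already knows the $d/2$ vectors with $u\notin S$. From $Z_V$ it can solve for the other $d/2$. Thus, if $u$ learns $Z_V$ for all $V\ni u$, it recovers $Z_S$ for all $S\ni u$.

Each $Z_{S,U}$ is used for exactly one $V$, so the total size is halved and (7) holds at order $2j$. Since $l_{2j}=(d/2)\,l_j/\binom{K-j}j$, the choice of $w$ makes all lengths integers. Terminal $h$ now discards the vectors of order $j$.

*Final scattering.* When $2j>K$, the total size in (7) is less than $2w$. Terminal $h$ puts all its vectors into every token, and one more scattering completes the delivery.

At most $\log_2K+2$ scatterings are used. A terminal retains $K$ tokens, or $2b$ bits, from each of them, and needs $O(b)$ further bits. ∎

## Appendix D: Proof of Corollary 1

Put $Q=P^B$ and $\tau=\tau(Q)$. By Theorem 1, it suffices to estimate $\tau$.

*(a)* Write $\Phi=\Phi(Q^2)$ and $\alpha_j=\min\{\pi(A_j),1-\pi(A_j)\}$. Reversibility and the triangle inequality give
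$$
2\Phi\alpha_{j-1}\le\Pr[1_{A_{j-1}}(Y_0)\ne1_{A_{j-1}}(Y_2)]\le2p_j .
$$
If (1) fails, then every $\alpha_j$ is at least $3\alpha_0/4$, and so $k<1/(3\Phi)$. Hence $\tau\le\lceil1/(3\Phi)\rceil$.

Conversely, let $A$ attain $\Phi$, and let $A'$ attain $\operatorname{err}(1_A(Y_0)\mid Y_1)$. By (2), with $I'=1_A(Y_2)$, this error is at most $2\Phi\pi(A)$. By reversibility, the sequence $A,A',A,A',\dots$ has $p_j\le2\Phi\pi(A)$ for every $j$. Hence $\tau\ge1/(8\Phi)$.

*(b)* Let $k=\lceil t_{\rm mix}/B\rceil$. The sum in (1) is at least $\Pr[1_{A_0}(Y_0)\ne1_{A_k}(Y_k)]$. If $\pi(A_k)\le1/2$, this is at least $\pi(A_0)/4$. Otherwise it is at least $(1-\pi(A_0))/4$. Hence $\tau\le\lceil t_{\rm mix}/B\rceil$.

For the other direction, let $g_0$ have median zero. Put $g_j(y)=\mathbb E[g_0(Y_0)\mid Y_j=y]$ and
$$
d_j=\mathbb E\big(g_{j-1}(Y_{j-1})-g_j(Y_j)\big)^2=\operatorname{Var}g_{j-1}-\operatorname{Var}g_j .
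$$
Apply (1) to the sets $A_j=\{g_j|g_j|>x\}$ and integrate over $x\in\mathbb R$. By (5), Cauchy–Schwarz and $\mathbb Eg_j^2\le\mathbb Eg_0^2$,
$$
\tfrac14\mathbb Eg_0^2\le2\sqrt{\mathbb Eg_0^2}\,\sum_{j=1}^\tau\sqrt{d_j}\le2\sqrt{\mathbb Eg_0^2}\,\Big(\tau\sum_{j=1}^\tau d_j\Big)^{1/2}.
$$
Thus $\operatorname{Var}g_\tau\le(1-1/(64\tau))\operatorname{Var}g_0$. Adding a constant does not change this inequality, so it holds for every $g_0$.

Densities with respect to $\pi$ evolve by the same map $g_0\mapsto g_\tau$. Iterating gives $t_{\rm mix}=O(B\tau^2\ln m)$, and so $1/\tau=O(\sqrt{B\ln m/t_{\rm mix}})$. ∎
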